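# DEFT: Optimal Universal Rates for Agnostic Learning with Analytic Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast a parametric model with an analytic loss can be learned when the data distribution is fixed but arbitrary. The learner must return a member of the model. The model may be non-convex and misspecified, and its risk minimizers may be degenerate and non-isolated. We prove that every nontrivial problem of this kind has optimal rate either $e^{-N}$ or $1/N$ in the sample size $N$, and we characterize the two cases. The rate $1/N$ is attained by DEFT, a learner that pre-trains by empirical risk minimization (ERM), selects a few equations built from derivatives of the empirical risk, and refits to those equations. DEFT also keeps the worst-case guarantee of ERM. In contrast, ERM attains no exponent above $1/2$ even for one softplus neuron, and no proper learner does so for one ReLU neuron.

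## 1 Introduction

A learning curve records the excess risk of a learner as the sample grows and the distribution stays fixed. Minimax bounds can misrepresent this curve, because their hard distribution changes with the sample size. The theory of *universal rates* instead asks for a single rate that holds for every distribution, with a distribution-dependent constant (Bousquet et al., 2021).

The distinction matters for non-convex models, such as neural networks with a fixed architecture. A *proper* learner, one that returns a member of the model, cannot in general beat $N^{-1/2}$ in the minimax sense (Lee et al., 1998). Faster rates are known when the risk is well curved around its minimizers, but an arbitrary distribution need not provide curvature.

Suppose, for example, that the risk is $R(\theta)=\theta^4$ near its minimum. Sampling noise tilts the empirical risk $R_N$ by about $N^{-1/2}$. This moves the minimizer by $N^{-1/6}$ and costs $N^{-2/3}$ in excess risk. Yet $R'''$ has a simple zero at the minimum, so solving $R_N'''=0$ locates it to within $N^{-1/2}$. The difficulty is that the right equations depend on the unknown distribution, and in several dimensions the minimizers can form a singular set. This leads to our question: *Can every analytic model be learned properly at rate $1/N$ under every distribution, and when is that rate optimal?*

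**Related Work.** Fast rates for ERM follow from Bernstein-type conditions (Mendelson, 2008; Mehta & Williamson, 2014). Dinh et al. (2016) allow finitely many minimizers with growth of order $\nu$. Their exponents approach $\nu/(2\nu-2)$, which tends to $1/2$ as $\nu$ grows. Zekhnini et al. (2026) allow general sets of minimizers under quadratic growth. For curved losses, aggregation gives fast rates by leaving the model (Audibert, 2009).

Agnostic universal rates are characterized for binary classification, both for ERM (Hanneke & Xu, 2025) and for optimal learners (Hanneke & Moran, 2026). The rate $1/N$ does not occur there. Attias et al. (2024) treat realizable regression. Høgsgaard et al. (2026) study whether universal and uniform rates are compatible for dictionaries under squared loss.

In statistics, singular information is known to slow down maximum likelihood (Rotnitzky et al., 2000). Pointwise $\sqrt N$-consistency has been restored for strongly identifiable mixtures (Heinrich & Kahn, 2018), and for moment models whose degeneracy has a *known* form (Lee & Liao, 2018). To our knowledge, no earlier result gives a common exponent above $1/2$ for all analytic losses and all distributions.

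*Table 1: Fast rates for proper learning with non-convex models.*

| Result | Condition on the distribution | Excess-risk exponent |
|---|---|---|
| Mehta & Williamson (2014) | stochastic mixability | $1$, up to logarithms |
| Dinh et al. (2016) | finitely many minimizers, growth order $\nu$ | below $\nu/(2\nu-2)$ |
| DEFT (analytic losses) | none | $1$ |

**Contributions.** Our learner's three stages resemble those of LESS-VFL (Castiglia et al., 2023). That method pre-trains a model, selects its significant components, and refits locally to a proxy loss built from those components alone. Its analysis, following Dinh & Ho (2020), uses the Łojasiewicz inequality in place of a nonsingular Hessian. We use the inequality in the same way to locate the pre-trained model, but select among derivatives of the risk rather than embeddings.

We also borrow two classical ideas. Regularizing singular equations with Jacobian minors is known as deflation (Leykin et al., 2006; Hauenstein & Wampler, 2013). Snapping an estimate onto a degenerate structure goes back to Hodges (see Le Cam, 1953).

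Our contributions are as follows:

- We define DEFlation after pre-Training (DEFT) in Section 3.
- We prove in Section 4 that DEFT has universal rate $1/N$ and worst-case rate $N^{-1/2}$ simultaneously.
- We classify the optimal universal rates of all analytic losses in Section 4.
- We show in Section 5 that ERM is not optimal, and that smoothness cannot replace analyticity.

## 2 Problem Formulation and Background

Parameters range over the torus $\mathbb T=(\mathbb R/2\pi\mathbb Z)^p$, with distance $d$ and open balls $B(\theta,r)$. This covers every weight set that is an analytic image of a torus, including cubes, balls, spheres and simplices. For instance, $w_i=b\cos\theta_i$ parametrizes $[-b,b]^p$. Minimizers on the boundary of such a set therefore need no separate treatment.

Let $\mathcal Z$ be a measurable space and $\ell:\mathbb T\times\mathcal Z\to\mathbb R$ a measurable loss. Given i.i.d. samples $z_1,\dots,z_N$ from a distribution $P$, define
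$$R_P(\theta)=\mathbb E_{z\sim P}\,\ell(\theta,z),\qquad R_N(\theta)=\frac1N\sum_{i=1}^N\ell(\theta,z_i).$$
The excess risk is $\mathcal E_P=R_P-\min R_P$, and the optimal set is $\mathcal T^*_P=\{\mathcal E_P=0\}$. We drop $P$ when it is fixed. A *learner* is a measurable, possibly randomized, map from samples to parameters $\bar\theta$.

**Definition 2.1** (after Bousquet et al., 2021). A loss has *optimal universal rate* $\psi$ if both of the following hold.

1. There is a learner such that, for every $P$, there are $C,c>0$ with $\mathbb E\,\mathcal E_P(\bar\theta)\le C\psi(cN)$ for all $N$.
2. For every learner, there are $P$ and $C,c>0$ with $\mathbb E\,\mathcal E_P(\bar\theta)\ge C\psi(cN)$ for infinitely many $N$.

**Definition 2.2.** A set $F\subseteq\mathbb T$ is *complete* if it meets $\mathcal T_P^*$ for every $P$.

**Why not standard ERM?** For analytic $R$, the Łojasiewicz inequality gives $\mathcal E(\theta)\ge c\,d(\theta,\mathcal T^*)^\nu$ for some $\nu\ge2$. If $R_N-R$ is $\eta$-Lipschitz, an empirical minimizer $\hat\theta$ satisfies $\mathcal E(\hat\theta)\le\eta\,d(\hat\theta,\mathcal T^*)$. Since $\eta$ is of order $N^{-1/2}$, the resulting rate is $N^{-\nu/(2\nu-2)}$. The exponent $\nu$ depends on $P$, and Theorem 5.2 shows that this slowdown really occurs.

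## 3 Algorithm

We first define the components from which DEFT selects. For an indeterminate function $F$, let $\mathcal D_1=\{\partial_1F,\dots,\partial_pF\}$. Form $\mathcal D_{k+1}$ by adding to $\mathcal D_k$ all determinants
$$\det\frac{\partial(a_1,\dots,a_n)}{\partial(\theta_{j_1},\dots,\theta_{j_n})},\qquad 1\le n\le p,\quad a_i\in\mathcal D_k,\quad j_i\in\{1,\dots,p\}.$$
Each $\mathcal D_k$ is a finite set of polynomials in the derivatives of $F$ of order at most $k$.

A *system of level $k$* is a tuple of $n$ members of $\mathcal D_k$, with $1\le n\le p$. Substituting $F=R$ gives a map $q:\mathbb T\to\mathbb R^n$, and substituting $F=R_N$ gives a map $q_N$. We write $s(q;\theta)$ for the smallest of the $n$ singular values of the Jacobian $Dq(\theta)$.

**Stage 1 – Pre-training.** Compute $\hat\theta\in\arg\min R_N$.

**Stage 2 – Component Selection.** A point $\theta$ is *$(k,\rho)$-certified* if some system of level $k$ satisfies:

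- **(C1)** $q_N(\theta)=0$;
- **(C2)** $s(q_N;\theta)\ge\rho$;
- **(C3)** every zero $\theta'\in B(\theta,\rho)$ of $q_N$ has $R_N(\theta')\le R_N(\hat\theta)+N^{-1/4}$.

Thus $\theta$ is a well-conditioned minimizer of the proxy loss $\|q_N\|^2$, and all nearby proxy minimizers fit almost as well as $\hat\theta$.

Let $\mathcal S_N$ be the set of scales $t\in\{\frac12,\frac14,\frac18,\dots\}$ with $t\log N\ge1$. Level $k$ is *admissible* if, for every $t\in\mathcal S_N$, some $(k,t^k)$-certified point lies within distance $t$ of $\hat\theta$. Select the smallest admissible level $\hat k\le N$.

**Stage 3 – Refitting.** For each $t\in\mathcal S_N$, take a $(\hat k,t^{\hat k})$-certified point $\theta_t$ with $d(\theta_t,\hat\theta)\le t$. Return $\bar\theta=\theta_t$ for the largest $t$ such that
$$R_N(\theta_t)\le R_N(\hat\theta)+N^{-1/2}.\tag{1}$$
If there is no admissible level or no such $t$, return $\bar\theta=\hat\theta$.

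Every point above is chosen from a Borel family of compact sets, so the choices can be made measurably (Kechris, 1995, Theorem 18.18).

**Algorithm Cost.** DEFT needs no knowledge of $P$ or of any Łojasiewicz exponent. It does use global optimization and a search over systems. Our results concern sample size, and we make no claim of computational efficiency.

## 4 Theoretical Analysis

Our only assumption concerns the loss.

**Assumption 4.1.** Each $\ell(\cdot,z)$ is smooth, and there is a constant $A$ such that $|\partial^\alpha\ell(\theta,z)|\le A^{|\alpha|+1}|\alpha|!$ for all $\theta$, $z$ and multi-indices $\alpha$.

By Cauchy's estimates, this holds whenever $\mathcal Z$ is a compact subset of a Euclidean space and $\ell$ is analytic on a neighborhood of $\mathbb T\times\mathcal Z$. Every $R_P$ and $R_N$ satisfies the same bounds and is therefore analytic.

### 4.1 Main Result

**Theorem 4.2.** *Under Assumption 4.1, the output of DEFT has the following properties.*

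*(i) For every $P$ there is $C_P$ such that, for all $N$,*
$$\mathbb E\,d(\bar\theta,\mathcal T_P^*)^2\le\frac{C_P}{N}\qquad\text{and}\qquad\mathbb E\,\mathcal E_P(\bar\theta)\le\frac{C_P}{N}.$$

*(ii) On every sample, $R_N(\bar\theta)\le\min R_N+N^{-1/2}$. Moreover, $\sup_P\mathbb E\,\mathcal E_P(\bar\theta)\le CN^{-1/2}$, where $C$ depends only on $A$ and $p$.*

Part (i) gives $\sqrt N$-consistency for the optimal set without identifiability, correct specification or a nonsingular Hessian. Part (ii) shows that this costs at most an additive $N^{-1/2}$ in the uniform-convergence guarantee of ERM.

**Theorem 4.3.** *Under Assumption 4.1, exactly one of the following holds.*

*(i) A single point is complete, and zero excess risk is attained without data.*

*(ii) A finite set is complete but no single point is, and the optimal universal rate is $e^{-N}$.*

*(iii) No finite set is complete, and the optimal universal rate is $1/N$.*

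In particular, the intermediate exponents that arise for ERM are never the optimal rate of an analytic problem.

### 4.2 Proof Sketch

The full proofs are in Appendices B and C. They have four steps:

- (a) Show that one finite level provides well-conditioned equations near every minimizer.
- (b) Show that a wrong equation is exposed by a polynomially large excess risk.
- (c) Use the Łojasiewicz inequality to pass from the population to the sample.
- (d) Show that the optimal risk is curved as a function of $P$, unless a finite set is complete.

For (a), call $(\theta,\kappa)$ an *optimal patch* of $q$ if $q(\theta)=0$, $s(q;\theta)\ge\kappa>0$, and all zeros of $q$ in $B(\theta,\kappa)$ belong to $\mathcal T^*$. This property is preserved when $\kappa$ decreases.

**Lemma 4.4.** *Let $R$ be analytic and nonconstant. There are $K_0$ and $c_0,m_0>0$ with the following property. For every $\theta\in\mathcal T^*$ and $t\in(0,1]$, some system of level $K_0$ has an optimal patch $(\theta',c_0t^{m_0})$ with $d(\theta',\theta)\le t$.*

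Step (b) explains why (C3) tests a whole neighborhood. A single zero of a wrong system may have arbitrarily small excess risk.

**Lemma 4.5.** *Let $R$ be analytic and fix $K$. There are $\kappa_1,m_1>0$ with the following property. If $q$ has level $K$, $q(\theta)=0$, $\theta\notin\mathcal T^*$ and $0<\kappa\le\kappa_1$, then $q$ has a zero $\theta'$ with $d(\theta',\theta)\le\kappa$ and $\mathcal E(\theta')\ge\kappa^{m_1}$.*

For (c), all scales used by DEFT are at least $1/\log N$. Any fixed power of such a scale eventually dominates the sampling error, so the unknown exponents need not be estimated. Test (1) then selects a scale of constant order with high probability, which removes the logarithms from the final bound.

Step (d) is the following lemma. It yields the $1/N$ lower bound by a two-point argument.

**Lemma 4.6.** *If no finite set is complete, there are distributions $Q_0,Q_1$ and $\gamma>0$ such that $V(t)=\min R_{(1-t)Q_0+tQ_1}$ is smooth and satisfies $V''\le-\gamma$ on $[0,1]$.*

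## 5 Examples

All examples use the squared loss $(f_w(x)-y)^2$.

**Analytic networks.** Let $f_w(x)$ be jointly analytic in $w$ and $x$. This includes networks of any depth with tanh, sigmoid, softplus or GELU activations. Let $w\in[-b,b]^p$, let $x$ range over a compact set, and let $y\in[-1,1]$.

**Corollary 5.1.** *If, for some input $x_0$, the values $f_w(x_0)$ cover a nondegenerate subinterval of $[-1,1]$, then the optimal universal rate is $1/N$.*

*Proof.* The point masses at $(x_0,y)$, for $y$ in that interval, have pairwise disjoint optimal sets. Theorem 4.3(iii) applies. ∎

In the next two results, $f_w(x)=\sigma(w\cdot x)$, the weight $w$ lies in the closed unit disc of $\mathbb R^2$, and $x$ is uniform on the unit circle. The proofs are in Appendix D.

**Pre-training alone.** One analytic neuron already separates ERM from DEFT.

**Theorem 5.2.** *Let $\sigma(t)=\log(1+e^t)$. For every integer $k\ge2$, there are a distribution with labels in $\{0,5\}$ and $c>0$ such that every ERM has $\mathbb E\,\mathcal E(\hat w)\ge cN^{-k/(2k-1)}$ for all large $N$.*

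DEFT has rate $1/N$ on all of these distributions.

**Non-analytic activations.** The next result covers ReLU. It also covers the $C^\infty$ activation equal to $e^{-1/t}$ for $t>0$ and zero otherwise.

**Theorem 5.3.** *Let $\sigma$ be continuous, zero on $(-\infty,0]$ and positive on $(0,1]$. For every learner and every sequence $\varepsilon_N\to0$, there is a distribution with labels in $\{0,1\}$ such that $\mathbb E\,\mathcal E(\bar w)\ge\varepsilon_NN^{-1/2}$ for infinitely many $N$.*

## 6 Conclusion

Every nontrivial learning problem satisfying Assumption 4.1 has optimal universal rate $e^{-N}$ or $1/N$. The rate $1/N$ is attained by an approximate empirical minimizer, although exact minimizers can have exponents arbitrarily close to $1/2$. Our analysis assumes a compact parameter set and uniformly bounded derivatives. Unbounded weights and efficient component selection remain open.

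## A Preliminaries

We view functions on $\mathbb T$ as periodic functions restricted to $[0,2\pi]^p$. A set or function is *definable* if it can be described by a first-order formula using real polynomials and analytic functions restricted to compact boxes. In particular, suprema and infima over definable families are definable.

We use four published facts. For the first three, see van den Dries & Miller (1996). The fourth is due to Frisch (1967).

- **(F1)** A definable set is a finite union of connected analytic submanifolds, where points are allowed. A definable function on an open set is analytic on a dense open subset.
- **(F2)** If $g:(0,1]\to(0,\infty)$ is definable, then $g(t)\ge t^m$ for some $m>0$ and all small $t$.
- **(F3)** If $R$ is analytic on $\mathbb T$, then $d(\theta,\mathcal T^*)^\nu\le C\,\mathcal E(\theta)$ for some $C,\nu>0$ and all $\theta$.
- **(F4)** The ring of analytic functions on $\mathbb T$ is Noetherian. Hence any family of such functions has a finite subfamily with the same common zeros.

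**Lemma A.1.** *Fix $k$ and let $\eta=\sqrt p\,\max_{|\alpha|\le k}\|\partial^\alpha(R_N-R)\|_\infty$. There is $b=b(A,p,k)$ such that, for all $u\ge0$,*
$$\Pr\big(\sqrt N\eta>b(1+u)\big)\le e^{-u^2/2}.$$

*Proof.* In the Sobolev Hilbert space $H=H^{k+p}(\mathbb T)$, all functions $\ell(\cdot,z)$ have norm at most some $b_0$. Thus $\mathbb E\|R_N-R\|_H\le b_0/\sqrt N$. Changing one sample changes this norm by at most $2b_0/N$. Apply McDiarmid's inequality and the embedding $H\subset C^k$. ∎

**Lemma A.2.** *Let $f:\mathbb T\to\mathbb R^n$ have an $L$-Lipschitz Jacobian. If $s(f;\theta)\ge\rho$ and $\|f(\theta)\|\le\rho^2/(4L)$, then $f$ has a zero within distance $2\|f(\theta)\|/\rho$ of $\theta$.*

*Proof.* Let $G$ be a right inverse of $Df(\theta)$ with $\|G\|\le1/\rho$, and put $\Psi(v)=v-f(\theta+Gv)$. On the ball $\|v\|\le2\|f(\theta)\|$, we have $\|D\Psi(v)\|\le L\|v\|/\rho^2\le1/2$. Also $\|\Psi(0)\|=\|f(\theta)\|$. So $\Psi$ is a contraction of this ball into itself, and its fixed point gives the zero. ∎

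**Lemma A.3.** *Suppose $N\,\mathrm{KL}(P\|P')\le1/3$ and $\mathcal E_P+\mathcal E_{P'}\ge2\delta$ everywhere. Then every learner satisfies*
$$\Pr\nolimits_P\big(\mathcal E_P(\bar\theta)\ge\delta\big)+\Pr\nolimits_{P'}\big(\mathcal E_{P'}(\bar\theta)\ge\delta\big)\ge\tfrac12.$$

*Proof.* Every output belongs to at least one of the two events. By Pinsker's inequality, the two sample laws are at total variation distance at most $\sqrt{1/6}<1/2$. ∎

## B Proof of Theorem 4.2

### B.1 Proof of Lemma 4.4

We first show that, at some finite level, the centers of optimal patches are dense in $\mathcal T^*$. The maximal-rank argument adapts the desingularization method of Wilkie (1996).

By (F1), $\mathcal T^*$ is a finite union of connected analytic manifolds. Fix one of them, $M$. Evaluate the countable set $\mathcal D=\bigcup_k\mathcal D_k$ at $R$, and let $\mathcal I$ consist of the members that vanish identically on $M$. Every $\partial_iR$ belongs to $\mathcal I$.

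A member of $\mathcal D\setminus\mathcal I$ has a nowhere dense zero set in $M$. By Baire's theorem, there is $\theta^\circ\in M$ such that
$$a\in\mathcal D\ \text{ and }\ a(\theta^\circ)=0\quad\Longrightarrow\quad a\in\mathcal I.\tag{2}$$
Choose $q=(a_1,\dots,a_n)$ in $\mathcal I$ whose gradients at $\theta^\circ$ form a basis of $\operatorname{span}\{\nabla a(\theta^\circ):a\in\mathcal I\}$.

We have $n\ge1$. Otherwise, since partial derivatives are $1\times1$ minors, (2) would make $\mathcal I$ closed under differentiation. All derivatives of $R$ of positive order would then vanish at $\theta^\circ$, and $R$ would be constant.

Choose a set $I$ of $n$ coordinates such that $\Delta=\det(\partial q/\partial\theta_I)$ is nonzero at $\theta^\circ$. For $a\in\mathcal I$ and $j\notin I$, put
$$T_ja=\det\frac{\partial(q,a)}{\partial(\theta_I,\theta_j)}\in\mathcal D.$$
The rows of this matrix are dependent at $\theta^\circ$. Hence $T_ja\in\mathcal I$ by (2).

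Now fix any $\theta'\in M$ with $\Delta(\theta')\ne0$. Such points are dense in $M$. We claim that all zeros of $q$ near $\theta'$ are optimal. If $n=p$, then $\theta'$ is an isolated zero and the claim is immediate.

If $n<p$, the implicit function theorem parametrizes the zeros of $q$ near $\theta'$ by an analytic map $\chi(u)$. Here $u=(\theta_j)_{j\notin I}$ ranges over a ball, and $\chi(u')=\theta'$. The Schur complement formula gives
$$\partial_{u_j}(a\circ\chi)=\frac{(T_ja)\circ\chi}{\Delta\circ\chi}.\tag{3}$$
All functions $a\circ\chi$ with $a\in\mathcal I$ vanish at $u'$. If all their derivatives through order $i$ vanish there, then (3) shows that the same holds through order $i+1$. By induction and analyticity, they vanish identically. In particular, $(\nabla R)\circ\chi=0$, so $R\circ\chi$ is constant and equals $\min R$. This proves the claim.

Thus $\theta'$ is the center of an optimal patch. Let $K_0$ be the largest level used for the finitely many manifolds $M$.

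It remains to quantify the patches. Let $g(t)$ be the supremum of those $\kappa\in(0,1]$ for which every point of $\mathcal T^*$ is within distance $t$ of the center of some optimal patch $(\theta',\kappa)$ of level $K_0$. By density and compactness, finitely many balls of radius $t$ around patch centers cover $\mathcal T^*$. Therefore $g(t)>0$. The function $g$ is definable and nondecreasing, so (F2) gives $g(t)\ge2c_0t^{m_0}$ on $(0,1]$ for some $c_0,m_0>0$. ∎

### B.2 Proof of Lemma 4.5

There are finitely many systems of level $K$, so it suffices to treat one. We may assume that it has a zero outside $\mathcal T^*$. Define
$$g(\kappa)=\inf_{q(\theta)=0,\ \theta\notin\mathcal T^*}\ \max\{\mathcal E(\theta'):q(\theta')=0,\ d(\theta',\theta)\le\kappa\}.$$
Suppose $g(\kappa)=0$ for some $\kappa>0$, and take a minimizing sequence $\theta_i$. By compactness, we may pass to a subsequence whose points are all within distance $\kappa$ of each other. Every inner maximum is then at least $\mathcal E(\theta_1)>0$, which is a contradiction. So $g$ is positive and definable, and (F2) applies. ∎

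### B.3 From the population to the sample

Fix $P$. If $R$ is constant, part (i) is trivial, so assume it is not. Take $K_0,c_0,m_0$ from Lemma 4.4. Let $L_0\ge1$ be a Lipschitz constant of $Dq$ for all systems of level $K_0$. Choose $K\ge K_0$ such that
$$4L_0t^K\le c_0(t/4)^{m_0}\qquad\text{for all }0<t\le\tfrac12.\tag{4}$$

Let $\eta$ be as in Lemma A.1 with $k=K+2$. Then $R_N-R$ is bounded by $\eta$ and is $\eta$-Lipschitz. Systems of level $K$ are finitely many polynomial maps of uniformly bounded derivatives. Hence there is a deterministic $L\ge1$ such that, for all these systems:

- $\|q_N-q\|\le L\eta$ and $\|Dq_N-Dq\|\le L\eta$ everywhere;
- $Dq$, $Dq_N$ and $R$ are $L$-Lipschitz;
- $\mathcal E(\theta)\le L\,d(\theta,\mathcal T^*)^2$, because $\nabla R=0$ on $\mathcal T^*$.

Put $\xi=\sqrt N\eta$ and $\Omega=\{\xi\le\frac14\log N\}$. For the rest of this subsection we work on $\Omega$ and take $N\ge N_0(P)$. Every requirement on $N_0$ is deterministic. We repeatedly use that singular values are $1$-Lipschitz in the operator norm.

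**Lemma B.1.** *Let $q$ have level $K$ and let $\rho\ge(\log N)^{-K}$. Suppose one of $q,q_N$ vanishes at $\theta$ and has smallest singular value at least $\rho/2$ there. Then the other has a zero within distance $8L\eta/\rho\le N^{-1/3}$ of $\theta$.*

*Proof.* At $\theta$, the other map has norm at most $L\eta\le\rho^2/(64L)$ and smallest singular value at least $\rho/2-L\eta\ge\rho/4$. Apply Lemma A.2. ∎

**Lemma B.2.** *Level $K$ is admissible.*

*Proof.* Fix $t\in\mathcal S_N$ and put $\rho=t^K$. Since $\mathcal E(\hat\theta)\le2\eta$, the Łojasiewicz inequality (F3) gives
$$d(\hat\theta,\mathcal T^*)\le(2C\eta)^{1/\nu}\le\frac1{4\log N}\le\frac t4.$$
By Lemma 4.4 and (4), a system $q$ of level $K_0$ has an optimal patch $(\theta',4L_0\rho)$ with $d(\theta',\hat\theta)\le t/2$. On $B(\theta',2\rho)$ we have $s(q;\cdot)\ge2L_0\rho\ge2\rho$, and therefore $s(q_N;\cdot)\ge\rho$.

Lemma B.1 gives a zero $\theta$ of $q_N$ within $N^{-1/3}$ of $\theta'$. Thus $d(\theta,\hat\theta)\le t$ and $B(\theta,\rho)\subseteq B(\theta',2\rho)$. Conditions (C1) and (C2) hold at $\theta$.

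For (C3), let $\theta''\in B(\theta,\rho)$ be a zero of $q_N$. Lemma B.1 gives a zero of $q$ within $N^{-1/3}$ of $\theta''$. That zero lies in $B(\theta',3\rho)$, so it is optimal. Consequently,
$$R_N(\theta'')-R_N(\hat\theta)\le\mathcal E(\theta'')+2\eta\le LN^{-2/3}+2\eta\le N^{-1/4}.\qquad∎$$

**Lemma B.3.** *If $\theta$ is $(k,\rho)$-certified, with $k\le K$ and $\rho\ge(\log N)^{-K}$, then $d(\theta,\mathcal T^*)\le8L\eta/\rho\le N^{-1/3}$.*

*Proof.* Let $q$ be the certifying system. Lemma B.1 gives a zero $\theta^\circ$ of $q$ within the stated distance of $\theta$. We show that $\theta^\circ$ is optimal.

Suppose not, and put $\kappa=(\log N)^{-K-1}$. Lemma 4.5 gives a zero $\theta'$ of $q$ with $d(\theta',\theta^\circ)\le\kappa$ and $\mathcal E(\theta')\ge\kappa^{m_1}$. By (C2),
$$s(q;\theta')\ge\rho-L(\eta+N^{-1/3}+\kappa)\ge\rho/2.$$
Lemma B.1 now gives a zero $\theta''$ of $q_N$ within $N^{-1/3}$ of $\theta'$. Since $d(\theta'',\theta)\le\kappa+2N^{-1/3}<\rho$, condition (C3) yields $\mathcal E(\theta'')\le N^{-1/4}+2\eta$. Hence
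$$(\log N)^{-(K+1)m_1}\le\mathcal E(\theta')\le N^{-1/4}+2\eta+LN^{-1/3}.$$
This is false for large $N$. ∎

### B.4 Completing the proof

On $\Omega$ and for $N\ge N_0$, Lemma B.2 gives $\hat k\le K$. By Lemma B.3, every candidate in Stage 3 satisfies
$$d(\theta_t,\mathcal T^*)\le8L\eta\,t^{-K},\qquad\mathcal E(\theta_t)\le LN^{-2/3}\le\tfrac12N^{-1/2}.$$
Since $R_N-R$ is $\eta$-Lipschitz and $d(\theta_t,\hat\theta)\le t$,
$$R_N(\theta_t)-R_N(\hat\theta)\le\mathcal E(\theta_t)+\eta t\le\left(\tfrac12+\xi t\right)N^{-1/2}.$$
So test (1) is passed whenever $\xi t\le1/2$.

The largest $t\in\{\frac12,\frac14,\dots\}$ with $\xi t\le1/2$ satisfies $1/t\le\max\{2,4\xi\}\le\log N$. It therefore belongs to $\mathcal S_N$, and the selected scale is at least as large. It follows that
$$d(\bar\theta,\mathcal T^*)\le\frac{8L\,\xi\,(2+4\xi)^K}{\sqrt N}\qquad\text{on }\Omega.$$

By Lemma A.1, each moment of $\xi$ is bounded uniformly in $N$, and $\Pr(\Omega^c)=O(1/N)$. Since $\mathbb T$ is bounded, $\mathbb E\,d(\bar\theta,\mathcal T^*)^2\le C_P/N$. Enlarging $C_P$ covers $N<N_0$. The inequality $\mathcal E\le L\,d(\cdot,\mathcal T^*)^2$ completes part (i).

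The first claim of part (ii) holds by construction. It implies $\mathcal E(\bar\theta)\le N^{-1/2}+2\|R_N-R\|_\infty$. Lemma A.1 with $k=0$ gives the second claim. ∎

## C Proof of Theorem 4.3

### C.1 Proof of Lemma 4.6

Let $\mathcal C=\{\theta:\nabla\ell(\theta,z)=0\text{ for all }z\}$. By (F4), finitely many points $z^1,\dots,z^M$ suffice in this definition. By (F1), $\mathcal C$ is a finite union of connected manifolds, and every $\ell(\cdot,z)$ is constant on each of them.

If $\mathcal C$ were complete, one point from each manifold would form a finite complete set. Hence some $P$ has no minimizer in $\mathcal C$.

For $u$ in the open simplex of $\mathbb R^M$, put
$$P_u=\Big(1-\sum_iu_i\Big)P+\sum_iu_i\delta_{z^i},\qquad W(u)=\min R_{P_u}.$$
Since $\mathcal C$ is compact and $\ell$ is bounded, $P_u$ has no minimizer in $\mathcal C$ when $u$ is small. The function $W$ is concave and definable. By (F1), it is analytic on some open ball $U$ of such small values of $u$.

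Suppose that $W$ is affine on $U$. Fix $u_0\in U$ and a minimizer $\theta$ of $R_{P_{u_0}}$. The affine function $u\mapsto R_{P_u}(\theta)$ dominates $W$ and agrees with it at $u_0$. It therefore agrees with $W$ on all of $U$.

Thus $\theta$ minimizes $R_{P_u}$ for every $u\in U$, and $\nabla R_{P_u}(\theta)=0$ there. This gradient is affine in $u$, so it also vanishes at the vertices of the simplex. That is, $\nabla\ell(\theta,z^i)=0$ for all $i$, which gives the contradiction $\theta\in\mathcal C$.

The Hessian of the concave function $W$ therefore has a negative eigenvalue somewhere in $U$. Take $Q_0,Q_1$ at the ends of a short segment through that point in the corresponding direction. ∎

### C.2 Case (iii)

The upper bound is Theorem 4.2. For the lower bound, take $Q_0,Q_1$ from Lemma 4.6, and put $P_t=(1-t)Q_0+tQ_1$ and $h=1/(8\sqrt N)$. For $t\in[\frac14,\frac12]$, data processing reduces the divergence to that of two Bernoulli laws. This gives
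$$\mathrm{KL}(P_t\|P_{t+2h})\le\tfrac{16}3(2h)^2=\frac1{3N}.$$
Since the risk is affine in $t$, every $\theta$ satisfies
$$\mathcal E_{P_t}(\theta)+\mathcal E_{P_{t+2h}}(\theta)\ge2V(t+h)-V(t)-V(t+2h)\ge\gamma h^2.$$

Fix a learner, and let $\pi_N(t)$ be the probability under $P_t$ that its excess risk is at least $\gamma h^2/2$. Lemma A.3 gives $\pi_N(t)+\pi_N(t+2h)\ge1/2$. Integrating over $[\frac14,\frac12]$ yields $\int_{1/4}^{3/4}\pi_N(t)\,dt\ge1/16$.

As in Antos & Lugosi (1998), the reverse Fatou lemma now produces one fixed distribution. There is $t$ with $\limsup_N\pi_N(t)\ge1/8$. For this $t$, the expected excess risk is at least $\gamma/(1280N)$ for infinitely many $N$.

### C.3 Cases (i) and (ii)

Case (i) is immediate. In case (ii), minimize $R_N$ over a finite complete set. For fixed $P$, each suboptimal member has a positive gap. Hoeffding's inequality and a union bound give expected excess risk at most $Ce^{-cN}$.

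For the lower bound, no parameter minimizes all the functions $\ell(\cdot,z)$, since such a parameter would be complete. By compactness, there are $z^1,\dots,z^M$ whose losses have no common minimizer. Let $\mu$ be uniform on these points, and put $P_i=(1-\epsilon)\delta_{z^i}+\epsilon\mu$. For small $\epsilon>0$, continuity gives $\sum_i\mathcal E_{P_i}\ge\gamma$ on $\mathbb T$ for some $\gamma>0$.

The sample $(z^1,\dots,z^1)$ has probability at least $(\epsilon/M)^N$ under every $P_i$. The $M$ expected excess risks therefore sum to at least $\gamma(\epsilon/M)^N$. One fixed $P_i$ accounts for at least a $1/M$ fraction of this sum for infinitely many $N$. ∎

## D Proofs for Section 5

Write $x=(\cos\varphi,\sin\varphi)$ and $w=r(\cos\beta,\sin\beta)$.

### D.1 Proof of Theorem 5.2

Let $y\in\{0,5\}$ have conditional mean $3+h(\varphi)$, where $|h|\le1/80$ is chosen below. Up to a constant,
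$$R(w)=S(r)-2\,\mathbb E[h(\varphi)\sigma(w\cdot x)],\qquad S(r)=\mathbb E(\sigma(r\cos\varphi)-3)^2.$$

**Reduction to the circle.** Write $\sigma(t)=t/2+v(t)$, where $v(t)=\log(2\cosh(t/2))$ is even. For $|t|\le1$, we have $v(t)\le1$ and $tv'(t)\ge t^2/5$. With $t=r\cos\varphi$,
$$rS'(r)=\mathbb E\big[t^2/2-2(3-v(t))\,tv'(t)\big]\le-\tfrac3{20}r^2.$$
Hence $S(r)-S(1)\ge\frac3{40}(1-r)$. After adding any $\frac1{20}$-Lipschitz function to $S(\|w\|)$, all minimizers still lie on the unit circle.

The term involving $h$ is $\frac1{40}$-Lipschitz. By the uniform law of large numbers for gradients, so is $R_N-R$, with probability tending to one. On this event, all minimizers of $R$ and $R_N$ have $r=1$.

**Choice of $h$.** Let $b_j=\mathbb E[\sigma(\cos\varphi)\cos2j\varphi]$. We claim that $b_j\ne0$ for all $j\ge1$. Recall that
$$\cosh(t/2)=\prod_{i\ge0}\Big(1+\frac{t^2}{(2i+1)^2\pi^2}\Big).$$
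For $a>0$, write $a=4\tau/(1-\tau)^2$ with $\tau\in(0,1)$. Then
$$\log(1+a\cos^2\varphi)=-2\log(1-\tau)+2\sum_{j\ge1}\frac{(-1)^{j+1}\tau^j}{j}\cos2j\varphi.$$
Every factor of the product contributes to $b_j$ with the same strict sign, which proves the claim.

Expand $\sin^{2k}\beta=\sum_{j=0}^kc_j\cos2j\beta$, and set
$$h(\varphi)=-\frac\delta2\sum_{j=1}^k\frac{c_j}{b_j}\cos2j\varphi,$$
with $\delta>0$ small enough that $|h|\le1/80$. Since $\mathbb E[\sigma(\cos(\varphi-\beta))\cos2j\varphi]=b_j\cos2j\beta$, the excess risk on the circle is $\delta\sin^{2k}\beta$.

**Displacement of ERM.** Let $g(\beta)$ be the restriction of $R_N-R$ to the circle. The labels have positive conditional variance, so $\sqrt Ng'(0)$ and $\sqrt Ng'(\pi)$ each converge to a nondegenerate normal law. Together with Lemma A.1, this gives $c,C>0$ such that, for large $N$ and with probability at least $1/2$, all empirical minimizers lie on the circle and
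$$\min\{|g'(0)|,|g'(\pi)|\}\ge\frac c{\sqrt N},\qquad\|g''\|_\infty\le\frac C{\sqrt N}.$$

On this event, let $u\le\pi/2$ be the angular distance from an empirical minimizer to $\{0,\pi\}$. Stationarity gives
$$\frac c{\sqrt N}\le2k\delta\,u^{2k-1}+\frac{Cu}{\sqrt N}.$$
Thus $u\ge c'N^{-1/(4k-2)}$ for some $c'>0$. The excess risk is at least $\delta(2u/\pi)^{2k}$, which proves the theorem. ∎

### D.2 Proof of Theorem 5.3

The construction is an infinite binary search, in the spirit of the tree lower bounds of Hanneke & Moran (2026).

For $\omega\in\{\pm1\}^{\mathbb N}$, put $\beta_j=\sum_{i\le j}\omega_i4^{-i}$. Let $\Gamma_j$ be the arc with center $\beta_j+\pi$ and half-length $\pi/2-4^{-j}/2$. Take sample sizes with $N_{j+1}\ge4N_j$, to be fixed below, and put $\delta_j=1/(8\sqrt{N_j})$. Define $P_\omega$ by
$$\Pr(y=1\mid x)=\tfrac12-\sum_{j\ge1}\delta_j\mathbf 1_{\Gamma_j}(x)\in[\tfrac14,\tfrac12].$$

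**The excess risk.** Let $S(r)=\mathbb E[\sigma(r\cos\varphi)^2-\sigma(r\cos\varphi)]$, and let $S^*$ be its minimum on $[0,1]$. By continuity of $\sigma$, we have $S(r)<0$ for small $r>0$. Thus $S^*<0=S(0)$.

Since $|\beta_\infty-\beta_j|\le4^{-j}/3$, a neuron in direction $\beta_\infty$ is inactive on every $\Gamma_j$. Therefore
$$\mathcal E_{P_\omega}(w)=S(\|w\|)-S^*+2\sum_{j\ge1}\delta_j\,\mathbb E[\mathbf 1_{\Gamma_j}\sigma(w\cdot x)].\tag{5}$$

**Flipping one sign.** Let $\omega'$ differ from $\omega$ only at position $j$, and let $\Gamma_j'$ be its $j$-th arc. The union $\Gamma_j\cup\Gamma_j'$ is an arc of length $\pi+4^{-j}$. It meets every open half-circle in a set of positive measure. Hence the continuous function
$$w\mapsto S(\|w\|)-S^*+\mathbb E[\mathbf 1_{\Gamma_j\cup\Gamma_j'}\sigma(w\cdot x)]$$
is positive on the whole disc, including at $w=0$. By rotation invariance, its minimum $\kappa_j>0$ depends only on $j$ and $\sigma$. We now choose each $N_j$ large enough that $\varepsilon_{N_j}\le\kappa_j/40$.

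By (5), $\mathcal E_{P_\omega}+\mathcal E_{P_{\omega'}}\ge2\delta_j\kappa_j$. The two label means differ by at most $\sum_{i\ge j}\delta_i\le2\delta_j$. Thus
$$N_j\,\mathrm{KL}(P_\omega\|P_{\omega'})\le\tfrac{16}3N_j(2\delta_j)^2=\tfrac13.$$

**Fixing the distribution.** Let $\pi_j(\omega)$ be the probability that the learner, given $N_j$ samples from $P_\omega$, has excess risk at least $\delta_j\kappa_j$. Lemma A.3 gives $\pi_j(\omega)+\pi_j(\omega')\ge1/2$. So $\pi_j$ has mean at least $1/4$ under independent uniform signs.

By the reverse Fatou lemma, some $\omega$ has $\limsup_j\pi_j(\omega)\ge1/4$. For this $\omega$ and infinitely many $j$,
$$\mathbb E\,\mathcal E_{P_\omega}(\bar w)\ge\frac{\delta_j\kappa_j}5=\frac{\kappa_j}{40\sqrt{N_j}}\ge\frac{\varepsilon_{N_j}}{\sqrt{N_j}}.\qquad∎$$
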